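\documentclass[3p,times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{exam}{Example}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rmO}{\mathrm{O}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{frontmatter}

\title{Limit problems of partitioned Runge--Kutta methods with optimized stage controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This study identifies the problem that is solved, in the limit of small step sizes, when a controlled differential equation is discretized by a consistent partitioned Runge--Kutta method and the control is optimized at every stage.
Matsuda and Miyatake [arXiv:2003.09789] showed how to compute exact gradients for such methods even when the blocks of the partition have different weights.
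For Lipschitz problems with compact control sets, we show that the discrete optimal values converge to the optimal value for an enlarged system determined by the weights, and we characterize the systems that are not enlarged.
For nonnegative weights, the worst-case gap between the limits of two methods is an explicit multiple of Le Cam's deficiency of their weights, regarded as statistical experiments.
We also prove an order barrier.
If two blocks have nonnegative weights and different quadrature rules, with nodes taken modulo one, then no local parametrization of the control that is independent of the step size gives globally optimal values of order greater than two for all smooth problems.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec1}

Our starting point is a controlled system of ordinary differential equations (ODEs)
\begin{align}
\label{eq:original}
\frac{\rmd}{\rmd t}x(t)=f(x(t),u(t)),\quad x(0)=\theta\in\bbR^d,
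\end{align}
whose state is split into $m$ blocks $x^{[1]},\dots,x^{[m]}$ and whose control $u$ takes values in a compact set $U$.
Given $T>0$ and $C:\bbR^d\to\bbR$, let $V$ be the infimum of $C(x(T))$ over all measurable controls.
We apply $N$ steps of size $h=T/N$ of a consistent $s$-stage partitioned Runge--Kutta (PRK) method, in which the $k$th block has the weights $b^{[k]}=(b_1^{[k]},\dots,b_s^{[k]})$.
Stage $i$ of step $n$ receives its own control value $u_{n,i}$, and we set
\begin{align}
\label{eq:opt}
V_h=\min_{u_{n,i}\in U}C(x_N).
\end{align}
The subject of this paper is the limit of \eqref{eq:opt} as $h\to0$.

Problems of this form arise in at least two settings.
\begin{itemize}
\item In optimal control, one unknown control value per stage is the standard direct transcription, both for Runge--Kutta (RK) methods~\cite{ha00} and for implicit--explicit methods~\cite{hps13}.
\item A deep neural network can be built from a PRK discretization of an ODE~\cite{hr18}.
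If each stage is a layer with its own parameters, then \eqref{eq:opt} is the training problem and $h\to0$ is the limit of infinite depth.
\end{itemize}
In both settings the minimization relies on gradients.
For RK methods, exact gradients come from a matching RK discretization of the adjoint system~\cite{ha00,ss16}.
Matsuda and Miyatake~\cite{mm21} obtained them for PRK methods by introducing generalized PRK (GPRK) methods, which are designed for the case of unequal weights.
Corresponding formulas for additive methods appear in~\cite{hps13}.

With a convergent integrator and an exact gradient, one might expect to find $V$ in the limit.
However, take
\begin{align}
\label{eq:lq}
\dot x^{[1]}=\tfrac12u^2,\quad \dot x^{[2]}=-u,\quad \theta=0,\quad T=1,\quad C=x^{[1]}+x^{[2]},
\end{align}
with $U$ a large interval and with positive weights.
The optimal control is $u=1$, and $V=-1/2$.
For every $h$, the discrete minimizer is $u_{n,i}=b_i^{[2]}/b_i^{[1]}$, and $V_h=-\frac12\sum_i(b_i^{[2]})^2/b_i^{[1]}$.
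This is smaller than $V$ unless $b^{[1]}=b^{[2]}$.
We are thus led to ask which problem a PRK method with unequal weights does optimize, how far that problem is from the intended one, and whether restricting the controls removes the discrepancy.

Failure of convergence is known in other forms.
Hager~\cite{ha00} proved convergence rates for RK methods with positive weights and showed that divergence can occur without positivity.
Examples in which the choice of discrete controls affects convergence are given in~\cite{ba05,cot15}.
For unequal weights, Herty, Pareschi and Steffensen~\cite{hps13} derived order conditions up to order two for the scheme formed by the state and adjoint equations; in their numerical example the control enters only one part of the vector field.
Unequal weights are also known to destroy linear conservation laws~\cite{km13}.
We know of no earlier work that determines the limit of \eqref{eq:opt} for such methods or compares the limits of different methods.

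For Lipschitz $f$ and $C$, we obtain the following answers.
\begin{itemize}
\item The limit is a control problem with $s$ independent controls, which depends on the method only through the weights (Theorem~\ref{thm:limit}).
For a given system, the limit value is correct for all $\theta$, $T$ and $C$ exactly when blocks with different weights can be steered independently and blocks with a negative weight are not steered directly at all (Theorem~\ref{thm:product}).
\item For nonnegative weights, the worst-case difference between the limits of two methods, over a normalized class of problems, is an explicit multiple of Le Cam's deficiency between two statistical experiments (Theorem~\ref{thm:deficiency}).
The worst-case error of a single method is found for weights of arbitrary sign (Corollary~\ref{cor:error}).
\item Suppose that two blocks have nonnegative weights and different quadrature rules, with nodes taken modulo one.
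Then every local, $h$-independent parametrization of the control, linear or not, gives globally optimal values that either fail to converge to $V$ or have order at most two on some smooth problem (Theorem~\ref{thm:barrier}).
This covers piecewise polynomials and splines of every degree.
\end{itemize}

Section~\ref{sec2} recalls the exact gradient and some facts on differential inclusions.
The main results are proved in Section~\ref{sec:main} and applied to particular methods in Section~\ref{sec:examples}.
Section~\ref{sec:conclusion} closes the paper.

\section{Preliminaries}
\label{sec2}

Throughout, $|\cdot|$ is the maximum norm and $\|\cdot\|_1$ is the $\ell^1$ norm.
The set $U$ is a nonempty compact subset of a Euclidean space, $f$ is continuous and $L$-Lipschitz in $x$ uniformly in $u$, and $C$ is Lipschitz.
We write $t_n=nh$.

\subsection{PRK methods and exact gradients}

Let the $k$th block be integrated with the coefficients $(a^{[k]},b^{[k]})$.
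Let $A_{ij}$ and $B_i$ be the diagonal $d\times d$ matrices that multiply the $k$th block by $a_{ij}^{[k]}$ and $b_i^{[k]}$, respectively.
The method reads
\begin{align}
\label{eq:prk}
x_{n+1}=x_n+h\sum_{i=1}^sB_if(X_{n,i},u_{n,i}),\qquad
X_{n,i}=x_n+h\sum_{j=1}^sA_{ij}f(X_{n,j},u_{n,j}),
\end{align}
with $x_0=\theta$.
We always assume consistency, $\sum_iB_i=I$, and take $h$ so small that the stage equations are solved by contraction.
Weights may be zero or negative unless we say otherwise.

Suppose for the moment that $f$ and $C$ are continuously differentiable, and let the subscript $n,i$ indicate evaluation at $(X_{n,i},u_{n,i})$.
Starting from $\lambda_N=\nabla C(x_N)$, define
\begin{align}
\label{eq:gprk}
P_{n,i}=B_i\lambda_{n+1}+h\sum_{j=1}^sA_{ji}(\nabla_xf_{n,j})^\top P_{n,j},\qquad
\lambda_n=\lambda_{n+1}+h\sum_{i=1}^s(\nabla_xf_{n,i})^\top P_{n,i}.
\end{align}
For two blocks and nonzero weights, this is the GPRK method of~\cite[Theorem~2]{mm21}, whose stages are $\Lambda_{n,i}=B_i^{-1}P_{n,i}$.
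If $\delta_n$ is the variation of $x_n$ caused by variations $\eta_{n,i}$ of the controls, then \eqref{eq:gprk} and the linearization of \eqref{eq:prk} give
$\lambda_{n+1}^\top\delta_{n+1}-\lambda_n^\top\delta_n=h\sum_iP_{n,i}^\top(\nabla_uf_{n,i})\eta_{n,i}$.
Summing over $n$, we obtain
\begin{align}
\label{eq:gradient}
\nabla_{u_{n,i}}C(x_N)=h(\nabla_uf_{n,i})^\top P_{n,i}.
\end{align}

\subsection{Differential inclusions}

Sums of sets are Minkowski sums, and $\co$ denotes the convex hull.
A solution of $\dot x\in G(x)$ is an absolutely continuous function on $[0,T]$ that starts at $\theta$ and satisfies the inclusion almost everywhere.
An Euler sequence for $G$ is a sequence with $\xi_0=\theta$ and $\xi_{n+1}\in\xi_n+hG(\xi_n)$.

\begin{theorem}[\cite{af90,df89,sa08,sa09}]
\label{thm:known}
Let $G$ be a bounded set-valued map on $\bbR^d$ with nonempty compact values, which is $\ell$-Lipschitz for the Hausdorff distance.
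Put $E(\ell)=\int_0^Te^{\ell t}\,\rmd t$.
\begin{enumerate}
\item[(a)] If $y$ is absolutely continuous, $y(0)=\theta$ and $\dist(\dot y,G(y))\le\varepsilon$ almost everywhere, then some solution of $\dot x\in G(x)$ satisfies $|x(T)-y(T)|\le\varepsilon E(\ell)$.
\item[(b)] The solutions of $\dot x\in\co G(x)$ form a compact set in the uniform norm, in which the solutions of $\dot x\in G(x)$ are dense.
\item[(c)] There is a constant $\gamma$, independent of $h$, with the following property.
For every solution of $\dot x\in\co G(x)$ there is an Euler sequence for $G$ with $\max_n|\xi_n-x(t_n)|\le\gamma h$, and for every Euler sequence there is such a solution.
\end{enumerate}
\end{theorem}

Parts (a) and (b) are the theorems of Filippov and Filippov--Wa\.zewski, together with the usual compactness of the solution set; see~\cite[Chapter~10]{af90}.
Part (c) is due to Dontchev and Farkhi~\cite{df89} for convex values and to Sandberg~\cite{sa08,sa09} in general.
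The form above combines~\cite[Theorems~2.1 and~2.2]{sa09} with (b).

Boundedness is no restriction for us.
By Gronwall's inequality, all trajectories and stages of a given problem stay in a fixed cube, so we may compose $f$ with the projection onto a larger cube.
We define the set of admissible velocities
\[
K(x)=\co f(x,U).
\]
By (b) and measurable selection, $V$ is the minimum of $C(x(T))$ over the solutions of $\dot x\in K(x)$.

\section{Partitioned Runge--Kutta methods with optimized controls}
\label{sec:main}

\subsection{The limit problem}

For the weights $b=(b^{[1]},\dots,b^{[m]})$, put
\begin{align}
\label{eq:Kb}
K_b(x)=B_1K(x)+\dots+B_sK(x),
\end{align}
and let $V^b$ be the minimum of $C(x(T))$ over the solutions of $\dot x\in K_b(x)$.
Equivalently, $V^b$ is the optimal value for the system
\[
\frac{\rmd}{\rmd t}x(t)=\sum_{i=1}^sB_if(x(t),u_i(t)),
\]
which has $s$ independent controls.
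Consistency gives $K(x)\subset K_b(x)$, and hence $V^b\le V$.
The identification of the limit follows quickly from Theorem~\ref{thm:known}(c).

\begin{theorem}
\label{thm:limit}
Every sequence $(x_n)$ generated by \eqref{eq:prk} lies within $\rmO(h)$ of the grid values of a solution of $\dot x\in K_b(x)$, and every such solution is approximated within $\rmO(h)$ by a sequence generated by \eqref{eq:prk}.
The constants do not depend on the controls or on the solution.
In particular, $V_h=V^b+\rmO(h)$.
\end{theorem}

\begin{proof}
Let $G(x)=\sum_iB_if(x,U)$.
This map is Lipschitz with compact values, and $\co G=K_b$ because convex hulls commute with linear maps and Minkowski sums.
Since $X_{n,i}=x_n+\rmO(h)$, we have
\[
x_{n+1}=x_n+h\sum_{i=1}^sB_if(x_n,u_{n,i})+\rmO(h^2)
\]
uniformly in the controls.
Define $\xi_n$ by the same recursion, with the same controls and without the remainder.
Gronwall's inequality gives $\max_n|x_n-\xi_n|=\rmO(h)$.
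As the controls vary, $(\xi_n)$ ranges over all Euler sequences for $G$.
Theorem~\ref{thm:known}(c) proves the first assertion, and the last one follows because $C$ is Lipschitz.
\end{proof}

The next theorem determines, for a given method and a given system, whether the limit is the intended one.
In its statement we merge blocks that have the same weight vector, which does not change the matrices $B_i$.
We write $K^{[k]}(x)$ for the projection of $K(x)$ onto the $k$th block.

\begin{theorem}
\label{thm:product}
Fix $f$ and $U$, and let $b^{[1]},\dots,b^{[m]}$ be pairwise distinct.
The following are equivalent.
\begin{enumerate}
\item[(i)] $V_h\to V$ for every $\theta$, every $T$ and every Lipschitz $C$.
\item[(ii)] $K_b(x)=K(x)$ for every $x$.
\item[(iii)] For every $x$, we have $K(x)=K^{[1]}(x)\times\dots\times K^{[m]}(x)$, and $K^{[k]}(x)$ is a single point whenever $b^{[k]}$ has a negative entry.
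\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:limit}, (ii) implies (i).
If $K_b(\theta)\ne K(\theta)$, separation gives a linear function $C$ with $\min_{K_b(\theta)}C<\min_{K(\theta)}C$.
As $T\to0$,
\[
V=C(\theta)+T\min_{K(\theta)}C+\rmO(T^2),\qquad
V^b=C(\theta)+T\min_{K_b(\theta)}C+\rmO(T^2).
\]
Here the lower bounds follow from Lipschitz continuity and the upper bounds from the use of constant controls.
Thus $V^b<V$ for small $T$, and (i) implies (ii).

If (iii) holds, then $K_b(x)$ is the product of the sets $\sum_ib_i^{[k]}K^{[k]}(x)$.
Each of them equals $K^{[k]}(x)$, by convexity if $b^{[k]}\ge0$ and by consistency if $K^{[k]}(x)$ is a point.
This gives (ii).

Finally, assume (ii), fix $x$ and write $K=K(x)$.
The projection of $K$ onto a coordinate of the $k$th block is an interval $J$ with $J=\sum_ib_i^{[k]}J$.
The length of the right-hand side is $\|b^{[k]}\|_1$ times that of $J$.
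If $b^{[k]}$ has a negative entry, then $\|b^{[k]}\|_1>1$, and so $K^{[k]}$ is a point.

Let $S$ be the set of the remaining indices $k$, which we may assume to be nonempty.
The vectors $b^{[k]}$, $k\in S$, are distinct probability distributions on $\{1,\dots,s\}$.
Choose arbitrary points $z_k\in K$ for $k\in S$.
For a word $w=(i_1,\dots,i_q)\in\{1,\dots,s\}^q$, let $\kappa(w)\in S$ be an index for which $b^{[\kappa(w)]}$ is nearest to the vector of relative frequencies of the letters in $w$.
Applying the identity $K=\sum_iB_iK$ a total of $q$ times, we see that
\[
y_q=\sum_{w}B_{i_1}\cdots B_{i_q}\,z_{\kappa(w)}\in K.
\]
For $k\in S$, the $k$th block of $y_q$ is the expectation of $z_{\kappa(w)}^{[k]}$ when the letters of $w$ are drawn independently from $b^{[k]}$.
By the law of large numbers, the probability of $\kappa(w)=k$ then tends to one.
Hence $y_q^{[k]}\to z_k^{[k]}$ for every $k\in S$, while the other blocks of $y_q$ are constant.
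Since $K$ is closed and the points $z_k$ are arbitrary, $K$ is the product of its projections.
\end{proof}

Condition (iii) does not depend on how close the distinct weight vectors are, nor on the order of the method.
Moreover, the discrepancy is not confined to global minimizers, since the exact gradient detects it too.

\begin{proposition}
\label{prop:stationary}
Let $f$ and $C$ be continuously differentiable.
Let $u$ be a continuous control with state $x$, and let $\lambda$ solve $\dot\lambda=-\nabla_xf(x,u)^\top\lambda$ with $\lambda(T)=\nabla C(x(T))$.
Suppose that, along a sequence $h\to0$, there are stage controls at which the gradient \eqref{eq:gradient} vanishes and for which $h\sum_{n,i}|u_{n,i}-u(t_n)|\to0$.
Then
\begin{align}
\label{eq:stationary}
\nabla_uf(x(t),u(t))^\top B_i\lambda(t)=0,\quad 0\le t\le T,\quad i=1,\dots,s.
\end{align}
\end{proposition}

\begin{proof}
Let $g$ be any of $f$, $\nabla_xf$ and $\nabla_uf$.
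Uniform continuity on compact sets gives
\[
h\sum_{n,i}\bigl|g(x(t_n),u_{n,i})-g(x(t_n),u(t_n))\bigr|\to0.
\]
Using this with $\sum_iB_i=I$ and Gronwall's inequality in \eqref{eq:prk}, we get $\max_{n,i}|X_{n,i}-x(t_n)|\to0$ and $x_N\to x(T)$.
In \eqref{eq:gprk}, the $\lambda_n$ are bounded and $P_{n,i}=B_i\lambda_{n+1}+\rmO(h)$.
The same argument, run backward in time, gives $\max_n|\lambda_n-\lambda(t_n)|\to0$.
Therefore
\[
0=\sum_{n}\bigl|\nabla_{u_{n,i}}C(x_N)\bigr|\to\int_0^T\bigl|\nabla_uf(x(t),u(t))^\top B_i\lambda(t)\bigr|\,\rmd t,
\]
and the integrand is continuous.
\end{proof}

\begin{remark}
The stationarity condition of the continuous problem is only the sum over $i$ of the equations \eqref{eq:stationary}.
If $m=2$ and $b^{[1]}\ne b^{[2]}$, the two weight vectors are linearly independent.
Then \eqref{eq:stationary} forces $(\nabla_uf^{[1]})^\top\lambda^{[1]}$ and $(\nabla_uf^{[2]})^\top\lambda^{[2]}$ to vanish separately.
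\end{remark}

\subsection{Comparison of methods}

The proof of Theorem~\ref{thm:product} treats the index of a stage as a random observation from which the index of the block can be estimated.
This interpretation also gives the size of the error.
Let $b$ and $\hat b$ be the weights of two methods with $m$ blocks and with $s$ and $\hat s$ stages.
Define
\begin{align}
\label{eq:deficiency}
\delta(b,\hat b)=\min_M\max_{1\le k\le m}\bigl\|b^{[k]}M-\hat b^{[k]}\bigr\|_1,
\end{align}
where $M$ ranges over the stochastic $s\times\hat s$ matrices, that is, $M_{ij}\ge0$ and $\sum_jM_{ij}=1$.
For nonnegative weights, $b$ and $\hat b$ are finite statistical experiments with parameter $k$.
Then \eqref{eq:deficiency} is Le Cam's deficiency~\cite{lc64}, and it vanishes exactly when $b$ is at least as informative as $\hat b$ in the sense of Blackwell~\cite{bl53}.

Let $\mathcal P$ be the class of all problems with $m$ blocks of any dimensions and with horizon $T$, for which $f$ is $L$-Lipschitz in $x$, every set $f(x,U)$ has diameter at most $2$, and $C$ is $1$-Lipschitz.
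Recall that $E(L)=(e^{LT}-1)/L$, with $E(0)=T$.

\begin{theorem}
\label{thm:deficiency}
Let $\beta=\max_k\|b^{[k]}\|_1$.
Then
\[
\delta(b,\hat b)\,E(L)\le\sup_{\mathcal P}\bigl(V^b-V^{\hat b}\bigr)\le\delta(b,\hat b)\,E(\beta L).
\]
If $b$ is nonnegative, the supremum therefore equals $\delta(b,\hat b)E(L)$, and it is attained by a linear problem with scalar blocks and a finite control set.
For weights of arbitrary sign, $V^b\le V^{\hat b}$ holds for all problems if and only if there is a stochastic matrix $M$ with $\hat b^{[k]}=b^{[k]}M$ for all $k$.
\end{theorem}

\begin{proof}
Write $\delta=\delta(b,\hat b)$, and let $M$ attain the minimum in \eqref{eq:deficiency}.
Any point of $K_{\hat b}(x)$ has the form $\hat z=\sum_j\hat B_jz_j$ with $z_j\in K(x)$.
By convexity, $z=\sum_iB_i\sum_jM_{ij}z_j$ belongs to $K_b(x)$, and
\begin{align}
\label{eq:difference}
z^{[k]}-\hat z^{[k]}=\sum_{j=1}^{\hat s}\bigl(b^{[k]}M-\hat b^{[k]}\bigr)_j\,z_j^{[k]}.
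\end{align}
The coefficients on the right sum to zero, so we may subtract a common point from all the $z_j$.
For a problem in $\mathcal P$, the set $K(x)$ lies in a cube of side $2$.
Subtracting the centre of that cube gives $|z-\hat z|\le\delta$.
Thus an optimal solution $y$ of $\dot y\in K_{\hat b}(y)$ satisfies $\dist(\dot y,K_b(y))\le\delta$.
The map $K_b$ is $\beta L$-Lipschitz, and Theorem~\ref{thm:known}(a) gives $V^b\le V^{\hat b}+\delta E(\beta L)$.

For the lower bound we use the duality behind Le Cam's randomization criterion (see~\cite{to91}).
The unit ball of the norm dual to $\max_k\|\cdot\|_1$ consists of the arrays $(\zeta_j^{[k]})$ with $\sum_k\max_j|\zeta_j^{[k]}|\le1$.
By the minimax theorem, some array in this ball satisfies
\begin{align}
\label{eq:minimax}
\delta=\min_M\sum_{k,j}\zeta_j^{[k]}\bigl(b^{[k]}M-\hat b^{[k]}\bigr)_j
=\sum_{i=1}^s\min_j\sum_{k=1}^mb_i^{[k]}\zeta_j^{[k]}-\sum_{j=1}^{\hat s}\sum_{k=1}^m\hat b_j^{[k]}\zeta_j^{[k]}.
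\end{align}
Put $p_k=\max_j|\zeta_j^{[k]}|$ and write $\zeta_j^{[k]}=p_kz_j^{[k]}$ with $z_j\in[-1,1]^m$.
The problem on $\bbR^m$ given by
\[
f(x,u)=Lx+u,\quad U=\{z_1,\dots,z_{\hat s}\},\quad\theta=0,\quad C(x)=\sum_{k=1}^mp_kx^{[k]}
\]
belongs to $\mathcal P$.
Here $K_b(x)=Lx+\sum_iB_i\co U$, so variation of constants yields
\[
V^b=E(L)\sum_{i=1}^s\min_j\sum_{k=1}^mb_i^{[k]}\zeta_j^{[k]}.
\]
For the second method, the constant controls $u_j=z_j$ give $V^{\hat b}\le E(L)\sum_{j,k}\hat b_j^{[k]}\zeta_j^{[k]}$.
By \eqref{eq:minimax}, $V^b-V^{\hat b}\ge\delta E(L)$.

If $b$ is nonnegative, then $\beta=1$ and the two bounds agree.
If $\delta=0$, then \eqref{eq:difference} shows that $K_{\hat b}(x)\subset K_b(x)$ for every system, and so $V^b\le V^{\hat b}$.
If $\delta>0$, the linear problem above has $V^b>V^{\hat b}$.
\end{proof}

\begin{corollary}
\label{cor:error}
For every consistent PRK method, with weights of arbitrary sign,
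\[
\max_{\mathcal P}\,\lim_{h\to0}|V_h-V|=\rho(b)\,E(L),\qquad
\rho(b)=\min_\nu\max_k\|b^{[k]}-\nu\|_1,
\]
where $\nu$ ranges over the probability vectors in $\bbR^s$.
In particular, the method converges to $V$ for all problems if and only if $b^{[1]}=\dots=b^{[m]}\ge0$.
For two blocks with nonnegative weights, $\rho(b)$ is the total variation distance $\frac12\|b^{[1]}-b^{[2]}\|_1$.
\end{corollary}

\begin{proof}
A one-stage method has $B_1=I$, and its limit value is $V$.
Apply Theorem~\ref{thm:deficiency} with a one-stage method in the first position and $b$ in the second.
A stochastic matrix with one row is a probability vector, so the deficiency is $\rho(b)$.
Theorem~\ref{thm:limit} and $V^b\le V$ give the formula.
We have $\rho(b)=0$ exactly when the weights are equal and nonnegative, and then $K_b=K$ for every system.
In the last assertion, the lower bound is the triangle inequality, and it is attained by $\nu=(b^{[1]}+b^{[2]})/2$.
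\end{proof}

\begin{remark}
For the system $\dot x^{[1]}=\dot x^{[2]}=u$ with $U=[0,1]$, the set $K_b$ is the polygon $Z(b)=\sum_i[0,1]\,(b_i^{[1]},b_i^{[2]})$.
For two blocks and nonnegative weights, Blackwell's theorem on dichotomies~\cite{bl53} states that $\delta(b,\hat b)=0$ if and only if $Z(\hat b)\subset Z(b)$.
In that case, this single test system decides whether $V^b\le V^{\hat b}$ for all problems.
\end{remark}

\subsection{An order barrier for restricted controls}

A natural response to Corollary~\ref{cor:error} is to restrict the stage controls, for instance by sampling them from a spline.
We allow a much wider class of restrictions.
A \emph{local parametrization} consists of a nonempty set $W$, an integer $r\ge0$ and arbitrary maps $\pi_i^{[k]}:W^{r+1}\to U$, none of which depends on $n$ or $h$.
At stage $i$ of step $n$, the block $f^{[k]}$ is evaluated with the control
\begin{align}
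\label{eq:param}
u_{n,i}^{[k]}=\pi_i^{[k]}(w_n,\dots,w_{n+r}).
\end{align}
Different blocks may thus use different controls in the same stage.
Let $V_h^\pi$ be the infimum of $C(x_N)$ over $w_0,\dots,w_{N+r-1}\in W$.
This definition includes free stage controls, controls shared between stages, polynomials on each step, uniform splines with B-spline coefficients in $U$, and nonlinear reconstructions with limiters.

Fix a block $l$ and let $c_i=\sum_ja_{ij}^{[l]}$ be its nodes.
Define
\begin{align}
\label{eq:Delta}
\Delta=\max_\chi\sum_{i=1}^s\bigl(b_i^{[1]}-b_i^{[2]}\bigr)\chi(c_i),
\end{align}
where $\chi$ ranges over the $1$-Lipschitz functions of period $1$.
Then $\Delta>0$ exactly when the quadrature rules $(b^{[1]},c)$ and $(b^{[2]},c)$ differ after nodes are identified modulo one.

We use the test problems
\begin{align}
\label{eq:test}
\dot\tau=1,\qquad
\dot y_1=(u-\tau)^2+\varphi(u),\qquad
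\dot y_2=(u-\tau)^2-\varphi(u),\qquad
C=y_1+y_2,
\end{align}
with zero initial values, $T=1$, $U=[-2,2]$ and a polynomial $\varphi$.
The components $y_1$, $y_2$ and $\tau$ belong to the blocks $1$, $2$ and $l$, respectively, and any further block is constant.
A cutoff for large $|\tau|$ makes the system globally Lipschitz.
For every $\varphi$, the objective is $2\int_0^1(u(t)-t)^2\,\rmd t$.
It is strictly convex, its minimizer $u(t)=t$ is smooth and interior to $U$, and $V=0$.

\begin{theorem}
\label{thm:barrier}
Assume that $b^{[1]}$ and $b^{[2]}$ are nonnegative and that $\Delta>0$.
For every local parametrization with values in $U=[-2,2]$, at least one of the following holds for the problems \eqref{eq:test}.
\begin{enumerate}
\item[(a)] There is a polynomial $\varphi$ for which $\limsup_{h\to0}V_h^\pi<V$.
\item[(b)] For $\varphi=0$ and all sufficiently small $h$, we have $V_h^\pi-V\ge\frac12(\Delta-rh)^2h^2$.
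\end{enumerate}
In particular, no local parametrization achieves $V_h^\pi=V+\mathrm{o}(h^2)$ for all these problems.
\end{theorem}

\begin{proof}
The stage values of $\tau$ are $t_n+c_ih$.
Put $e_{n,i}^{[k]}=u_{n,i}^{[k]}-t_n-c_ih$, and for a function $g$ on $U$ put
\[
D_n(g)=\sum_{i=1}^sb_i^{[1]}g\bigl(u_{n,i}^{[1]}\bigr)-\sum_{i=1}^sb_i^{[2]}g\bigl(u_{n,i}^{[2]}\bigr).
\]
The functional $D_n$ depends only on $w_n,\dots,w_{n+r}$, and $|D_n(g)|\le2\sup|g|$.
The discrete objective is
\[
C(x_N)=Q+h\sum_{n=0}^{N-1}D_n(\varphi),\qquad
Q=h\sum_{n=0}^{N-1}\sum_{k=1}^2\sum_{i=1}^sb_i^{[k]}\bigl(e_{n,i}^{[k]}\bigr)^2.
\]

Suppose first that there is a periodic sequence $(w_n)$, with period $q$, for which the functional $\sum_{n=0}^{q-1}D_n$ is not zero.
This functional is a finite combination of point evaluations.
By interpolation, there is a polynomial $\varphi$ on which it takes the value $-20q$.
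Use this sequence for every $N$.
Since $|e_{n,i}^{[k]}|\le3+\rmO(h)$, we have $Q\le18+\rmO(h)$, whereas $h\sum_{n<N}D_n(\varphi)=-20+\rmO(h)$.
Hence $\limsup V_h^\pi\le-2$, and (a) holds.

Suppose now that the sum of the $D_n$ over a period vanishes for every periodic sequence.
Take any $w_0,\dots,w_{N+r-1}$ and extend it with period $N+r$.
This leaves $D_0,\dots,D_{N-1}$ unchanged and shows that
\begin{align}
\label{eq:closing}
\sum_{n=0}^{N-1}D_n=-\sum_{n=N}^{N+r-1}D_n.
\end{align}
Because this identity holds on all functions, we may apply it to one that oscillates on the scale of the step size.
Let $\chi$ attain the maximum in \eqref{eq:Delta}, normalized by $\chi(0)=0$ so that $|\chi|\le1/2$, and let $g(u)=\chi(u/h)$.
By \eqref{eq:closing}, $|\sum_{n<N}D_n(g)|\le r$.
Periodicity and the Lipschitz bound give $|g(u_{n,i}^{[k]})-\chi(c_i)|\le|e_{n,i}^{[k]}|/h$.
Summing over $n<N$, $k\in\{1,2\}$ and $i$, and using the Cauchy--Schwarz inequality and $h=1/N$, we find
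\[
N\Delta-r\le\frac1h\sum_{n,k,i}b_i^{[k]}\bigl|e_{n,i}^{[k]}\bigr|
\le\frac1h\,(2N)^{1/2}\Bigl(\frac Qh\Bigr)^{1/2}=N^2(2Q)^{1/2}.
\]
If $rh\le\Delta$, it follows that $Q\ge\frac12(\Delta-rh)^2h^2$.
For $\varphi=0$ the objective equals $Q$, and (b) holds.
\end{proof}

\begin{remark}
\label{rem:sharp}
The exponent two is attained by the familiar choice of one control value per step.
Let the method have order at least two, let $f$ be smooth, and let the problem have an optimal control $u^*$ of class $C^2$.
For controls that are constant on each step, $x_N$ is within $\rmO(h^2)$ of the exact final state, uniformly in the control.
Hence $V_h^\pi\ge V-\rmO(h^2)$.
Replacing $u^*$ by $u^*(t_n+h/2)$ on one step changes the exact solution by $\rmO(h^3)$, so also $V_h^\pi\le V+\rmO(h^2)$.
\end{remark}

\begin{remark}
If the method has order at least two and its nodes lie in $[0,1]$, then $\Delta>0$ as soon as the two quadrature rules differ.
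Indeed, rules that agree modulo one can differ only by a transfer of weight between the nodes $0$ and $1$, which is excluded by $\sum_ib_i^{[k]}c_i=1/2$.
Unlike the order reduction studied in~\cite{dhv00}, the barrier is not caused by a nonsmooth optimal control.
\end{remark}

\begin{remark}
For an additive RK method applied to $f=f_1+\dots+f_m$, with each $f_k$ satisfying our assumptions on $f$, the proof of Theorem~\ref{thm:limit} applies with $G(x)=\sum_i\{\sum_kb_i^{[k]}f_k(x,u):u\in U\}$.
A partition is a particular additive splitting.
Thus the counterexamples in Corollary~\ref{cor:error} and Theorem~\ref{thm:barrier} also apply to additive methods, including implicit--explicit ones.
\end{remark}

\section{Examples}
\label{sec:examples}

We apply the results to three classes of methods that correspond to the examples in~\cite{mm21}.

\begin{exam}[Methods with equal weights]
Let all blocks have the same weights $b$, as in RK methods and Lobatto IIIA--IIIB pairs.
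If $b\ge0$, the limit is correct for every problem with a compact control set.
Otherwise, Theorem~\ref{thm:product} shows that every system in which $f$ depends on $u$ has a wrong limit for some $\theta$, $T$ and $C$.
For a probability vector $\nu$, we have $\|b-\nu\|_1=2\sum_i\max(\nu_i-b_i,0)\ge2\sum_i\max(-b_i,0)$, with equality when $\nu$ is proportional to the positive part of $b$.
Therefore $\rho(b)=\|b\|_1-1$.
The fifth-order Dormand--Prince method has the single negative weight $-2187/6784$, so that $\rho(b)=2187/3392\approx0.64$.
\end{exam}

\begin{exam}[Symplectic PRK methods for separable systems]
Consider the forced mechanical system $\dot x^{[1]}=x^{[2]}$, $\dot x^{[2]}=F(x^{[1]})+u$ with scalar blocks and $U=[-1,1]$.
By \eqref{eq:Kb}, the limit is the same system with the constraint $|u|\le\|b^{[2]}\|_1$.
It is correct whenever $b^{[2]}\ge0$, whatever $b^{[1]}$ may be.
Ruth's method~\cite{ru83}, with $b^{[2]}=(7/24,3/4,-1/24)$, enlarges the bound on the force to $13/12$.

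In contrast, consider $\dot x^{[1]}=ux^{[2]}$, $\dot x^{[2]}=-ux^{[1]}$ with the same $U$.
This is the scalar linear version of a Hamiltonian network~\cite{hr18}, in which both blocks share a parameter.
When $x^{[1]}x^{[2]}\ne0$, the set $K(x)$ is a segment that is parallel to neither axis.
By Theorem~\ref{thm:product}, the limit for this system is correct for all $\theta$, $T$ and $C$ only if $b^{[1]}=b^{[2]}\ge0$.
\end{exam}

\begin{exam}[Spatially partitioned embedded RK methods]
These methods use a common matrix $a$ and the two weight vectors of an embedded pair~\cite{km13}.
Merson's pair (see~\cite{bu16}) has
\[
c=\bigl(0,\tfrac13,\tfrac13,\tfrac12,1\bigr),\quad
b^{[1]}=\bigl(\tfrac1{10},0,\tfrac3{10},\tfrac25,\tfrac15\bigr),\quad
b^{[2]}=\bigl(\tfrac16,0,0,\tfrac23,\tfrac16\bigr),
\]
and gives a PRK method of order three.
Here $\rho(b)=1/3$.
For the problem \eqref{eq:lq} with $U=[-2,2]$, the exact gradient vanishes precisely when
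\[
(u_{n,1},u_{n,3},u_{n,4},u_{n,5})=\bigl(\tfrac53,0,\tfrac53,\tfrac56\bigr)
\]
for all $n$.
Thus $V_h=-55/72$ for every $h$, although $V=-1/2$.
The node $1/3$ has weight $3/10$ in one rule and weight $0$ in the other, so $\Delta>0$.
By Theorem~\ref{thm:barrier}, no local parametrization recovers order three for the optimal values of all the problems \eqref{eq:test}.
\end{exam}

\section{Concluding remarks}
\label{sec:conclusion}

For Lipschitz problems with compact control sets, a consistent PRK method with free stage controls optimizes, in the limit, over the velocities \eqref{eq:Kb}.
We have determined when these are the velocities of the original system and how large the resulting error can be.
Unequal weights are no obstacle to computing the exact gradient, but they change the problem that is being minimized unless the blocks are steered independently.
One control value per step restores convergence, and under the assumptions of Theorem~\ref{thm:barrier} no local parametrization improves on its order two for all smooth problems.

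Theorem~\ref{thm:barrier} concerns global infima, and it does not exclude more accurate local minimizers.
Nor does it cover restrictions that depend on $h$, such as bounds on the derivatives of the control.
Its proof uses the nonnegativity of the two weight vectors, and the best attainable order for unequal weights of mixed sign is left open.

\begin{thebibliography}{99}

\bibitem{af90}
J.-P. Aubin, H. Frankowska, Set-Valued Analysis, Birkh\"auser, Boston, 1990.

\bibitem{ba05}
R. Baier, Selection strategies for set-valued Runge--Kutta methods, in: Numerical Analysis and Its Applications, Lecture Notes in Comput. Sci. 3401, Springer, 2005, pp. 149--157.

\bibitem{bl53}
D. Blackwell, Equivalent comparisons of experiments, Ann. Math. Statist. 24 (1953) 265--272.

\bibitem{bu16}
J.C. Butcher, Numerical Methods for Ordinary Differential Equations, third edition, Wiley, Chichester, 2016.

\bibitem{cot15}
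C.M. Campos, S. Ober-Bl\"obaum, E. Tr\'elat, High order variational integrators in the optimal control of mechanical systems, Discrete Contin. Dyn. Syst. 35 (2015) 4193--4223.

\bibitem{df89}
A.L. Dontchev, E.M. Farkhi, Error estimates for discretized differential inclusions, Computing 41 (1989) 349--358.

\bibitem{dhv00}
A.L. Dontchev, W.W. Hager, V.M. Veliov, Second-order Runge--Kutta approximations in control constrained optimal control, SIAM J. Numer. Anal. 38 (2000) 202--226.

\bibitem{hr18}
E. Haber, L. Ruthotto, Stable architectures for deep neural networks, Inverse Problems 34 (2018) 014004.

\bibitem{ha00}
W.W. Hager, Runge--Kutta methods in optimal control and the transformed adjoint system, Numer. Math. 87 (2000) 247--282.

\bibitem{hps13}
M. Herty, L. Pareschi, S. Steffensen, Implicit-explicit Runge--Kutta schemes for numerical discretization of optimal control problems, SIAM J. Numer. Anal. 51 (2013) 1875--1899.

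\bibitem{km13}
D.I. Ketcheson, C.B. Macdonald, S.J. Ruuth, Spatially partitioned embedded Runge--Kutta methods, SIAM J. Numer. Anal. 51 (2013) 2887--2910.

\bibitem{lc64}
L. Le Cam, Sufficiency and approximate sufficiency, Ann. Math. Statist. 35 (1964) 1419--1455.

\bibitem{mm21}
T. Matsuda, Y. Miyatake, Generalization of partitioned Runge--Kutta methods for adjoint systems, J. Comput. Appl. Math. 388 (2021) 113308; arXiv:2003.09789.

\bibitem{ru83}
R.D. Ruth, A canonical integration technique, IEEE Trans. Nucl. Sci. 30 (1983) 2669--2671.

\bibitem{sa08}
M. Sandberg, Convergence of the forward Euler method for nonconvex differential inclusions, SIAM J. Numer. Anal. 47 (2008) 308--320.

\bibitem{sa09}
M. Sandberg, The forward Euler scheme for nonconvex Lipschitz differential inclusions converges with rate one, arXiv:0901.4811 (2009).

\bibitem{ss16}
J.M. Sanz-Serna, Symplectic Runge--Kutta schemes for adjoint equations, automatic differentiation, optimal control, and more, SIAM Rev. 58 (2016) 3--33.

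\bibitem{to91}
E. Torgersen, Comparison of Statistical Experiments, Cambridge University Press, Cambridge, 1991.

\end{thebibliography}

\end{document}
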